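\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Dual measures for exponential families on a finite alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the rate function for the posterior distributions of an exponential family on a finite alphabet is, up to a constant factor, the rate function for the maximum likelihood estimator of another full exponential family. We prove that this forces the convex support to be a simple polytope, and the maximum likelihood estimator to extend holomorphically to the complex tube over the domain of the means. The converse holds for all one-parameter families, and for lattice families of any dimension under a condition on the boundary of the tube. As applications, a hierarchical log-linear model has a dual measure if and only if its generators are disjoint, and the Hardy-Weinberg model, with any number of alleles, lies exactly on the threshold of the property.
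\end{abstract}

\section{Introduction}

A parametric model $\{P_\theta\}$ gives rise to two natural Large Deviation Principles (LDP's), one for the laws of the Maximum Likelihood Estimator (MLE) and one for the posterior distributions. Let $\theta_0$ be the true value, and write $D(\theta||\theta_0)$ for the Kullback-Leibler (KL) divergence of $P_\theta$ with respect to $P_{\theta_0}$. For the model of all laws on a finite alphabet, the Sanov theorem gives the first rate function as $D(\theta||\theta_0)$. The inverse Sanov theorem of Ganesh and O'Connell (1999) gives the second as
$$J(\theta)=D(\theta_0||\theta).$$

Macci and Piccioni (2021) extended the inverse theorem to exponential families, and observed that the exchange of the arguments can sometimes be undone by changing the model. Let the family be generated by a measure $\lambda$ with cumulant generating function $\kappa$. If the convex conjugate $\kappa^*$ is the cumulant generating function of a measure $\lambda^*$, called the \emph{dual measure}, then $J$ is the rate function of the MLE in the family generated by $\lambda^*$.

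Dual measures were studied by Letac (2022), following an idea in Barndorff-Nielsen (1978). He computed them for many classical families, including the multinomial ones, and showed that they need not exist. Recently Yahata (2026) determined, for each simple quadratic family, the set of $t>0$ for which $t\kappa^*$ is a cumulant generating function. These results rely on explicit formulas for $\kappa^*$ or for the variance function. On a finite alphabet such formulas are exceptional, and the only simple quadratic families are of multinomial type.

The aim of this paper is to return to the setting of Ganesh and O'Connell and ask: \emph{for which exponential families on a finite alphabet is a multiple of $J$ the rate function of the MLE in some full exponential family?} We call such families \emph{reversible}. Allowing a multiple is natural, since grouping the observations $m$ at a time replaces $J$ by $mJ$.

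Reversibility is a positivity property of an inverse Laplace transform, but it turns out to be governed by the \emph{complex} solutions of the likelihood equations. For a one-parameter family it holds if and only if the MLE, as a function of the sample mean, extends holomorphically to the vertical strip over the interval of the means. In any dimension the analogous extension is necessary, and the convex support must be a simple polytope. Conversely, a lattice family with a simple convex support is reversible when the extension reaches the boundary of the tube with only its natural logarithmic singularities. In dimension two or more we do not decide the borderline case in which further singularities lie exactly on that boundary.

These results settle the question for all the models whose sufficient statistics are indicators, such as hierarchical log-linear models: only products of saturated models are reversible. They also give new reversible families in every dimension. At a locus with any number of alleles, a model with a fixed excess of homozygotes over the Hardy-Weinberg proportions is always reversible, and a model with a fixed excess of heterozygotes never is.

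The construction of the dual measure uses the saddlepoint method (Daniels, 1954). It is a continuous relative of the theorems on polynomials whose large powers have positive coefficients, see De Angelis (2003), Bergweiler and Eremenko (2015) and Tan and To (2019). There an inequality of the type $|f(z)|<f(|z|)$ is a hypothesis, whereas here its analogue follows from holomorphy alone. Near the boundary of the polytope the Gaussian approximation has to be replaced by one based on the Landau law, which is the dual of the Poisson law (Letac, 2022).

The paper is organized as follows. In Section \ref{sec:main} we fix the notation, state the main theorem and prove its necessary conditions. In Section \ref{sec:suff} we prove the sufficient ones. Section \ref{sec:models} contains the applications.

\section{The main result}\label{sec:main}

For the general facts on exponential families we refer to Barndorff-Nielsen (1978). Let $A\subset\R^d$ be a finite set, not contained in a hyperplane, with diameter $\Delta$. Let $\lambda=\sum_{a\in A}\lambda_a\delta_a$ with all $\lambda_a>0$, and set
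$$L(\theta)=\sum_{a\in A}\lambda_ae^{a\cdot\theta},\qquad \kappa=\log L,\qquad P_\theta(a)=\lambda_ae^{a\cdot\theta-\kappa(\theta)}.$$
The convex support of $\lambda$ is a polytope $M$, with interior $M_0$. The MLE map $\nabla\kappa^*:M_0\to\R^d$ is the inverse of $\nabla\kappa$, and
\begin{equation}\label{entropy}
\kappa^*(\mu)=\min\Big\{\sum_ap_a\log\frac{p_a}{\lambda_a}:\ p_a\geq0,\ \sum_ap_a=1,\ \sum_ap_aa=\mu\Big\},\qquad\mu\in M.
\end{equation}
If $\mu_0=\nabla\kappa(\theta_0)$, then $D(\theta_0||\theta)=\kappa^*(\mu_0)+\kappa(\theta)-\mu_0\cdot\theta$. The letters $c$ and $C$ denote positive constants which may change from line to line.

We say that a real function $g$ is a \emph{cumulant generating function} (c.g.f.) on an open convex set if $e^g$ coincides there with the Laplace transform of a positive measure. Such functions are real analytic. The property is preserved by sums, by adding affine functions and by composition with affine maps. By the continuity theorem for Laplace transforms (Curtiss, 1942), it is also preserved by finite pointwise limits. Following Yahata (2026) we consider the set
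$$\Lambda^*(\lambda)=\{t>0:\ t\kappa^*\ \mbox{is a c.g.f. on}\ M_0\},$$
which is invariant under affine changes of coordinates.

If $t\kappa^*$ agrees with the c.g.f. of a measure on $M_0$, then it does so everywhere. Indeed lower semi-continuous convex functions are continuous along segments, and the c.g.f. cannot be finite outside $M$ because $|\nabla\kappa^*|$ diverges at $\partial M$. Hence $\lambda$ has a dual measure if and only if $1\in\Lambda^*(\lambda)$, and its $m$-th convolution power has one if and only if $m\in\Lambda^*(\lambda)$. Moreover, by \eqref{entropy}, the restriction of $\kappa^*$ to a face $F$ of $M$ is the conjugate function associated with $\lambda|_F$, regarded as a measure on the affine hull of $F$. Therefore
\begin{equation}\label{faces}
\Lambda^*(\lambda)\subset\Lambda^*(\lambda|_F).
\end{equation}

The next proposition shows that duality is the only way to exchange the arguments of the KL divergence within full exponential families. Its ``only if'' part is the observation of Macci and Piccioni (2021, Section 4).

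\begin{proposition}\label{reversal}
A number $t>0$ belongs to $\Lambda^*(\lambda)$ if and only if there are a minimal natural exponential family $\{Q_\eta\}$, of any dimension, and a map $\eta(\cdot)$ from $\R^d$ onto an open set of natural parameters, such that
\begin{equation}\label{exchange}
D(Q_{\eta(\theta)}||Q_{\eta(\theta_0)})=tD(\theta_0||\theta),\qquad\theta,\theta_0\in\R^d.
\end{equation}
\end{proposition}
\begin{proof}
If $t\in\Lambda^*(\lambda)$, take the family with c.g.f. $t\kappa^*$ and $\eta=\nabla\kappa$. Conversely, let $\tilde\kappa$ be the c.g.f. of the family $\{Q_\eta\}$ and let $m(\theta)$ be the mean of $Q_{\eta(\theta)}$. Then \eqref{exchange} reads
$$\tilde\kappa(\eta(\theta_0))+\tilde\kappa^*(m(\theta))-\eta(\theta_0)\cdot m(\theta)=t\kappa^*(\mu_0)+t\kappa(\theta)-t\mu_0\cdot\theta.$$
Subtracting the case $\theta=0$, we see that $\eta(\theta_0)\cdot(m(\theta)-m(0))$ is an affine function of $\mu_0$ for each $\theta$. The vectors $m(\theta)$ fill an open set, so $\eta(\theta_0)$ is affine in $\mu_0$. The case $\theta=0$ now shows that $t\kappa^*$ is a c.g.f. on $M_0$.
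\end{proof}

In the family with c.g.f. $t\kappa^*$ the MLE of $\theta$ is the sample mean divided by $t$, and by Cram\'er's theorem it satisfies the LDP with rate function $tJ$.

\begin{definition}
The measure $\lambda$ is reversible if $\Lambda^*(\lambda)\neq\emptyset$. The polytope $M$ is simple if each vertex lies on exactly $d$ edges. The set $A$ is simple if $M$ is simple and, for each vertex, the simplex spanned by the vertex and by the nearest atom on each of its edges contains no further atom.
\end{definition}

Finally we introduce the \emph{tube} $T=M_0+i\R^d$, whose points are written as $\mu=u+iv$, and its closure $\overline T$. We can now state the main result.

\begin{theorem}\label{main}
The following statements hold.
\begin{itemize}
\item[a.] If $\lambda$ is reversible, then $A$ is simple and $\nabla\kappa^*$ extends holomorphically to $T$.
\item[b.] If $d=1$ and $\nabla\kappa^*$ extends holomorphically to $T$, then $\Lambda^*(\lambda)$ contains all sufficiently large $t$.
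\item[c.] Let $A\subset\mathbb{Z}^d$ and let $M$ be simple. Suppose that the facets of $M$ have affine equations $\ell_j=0$, with $\ell_j>0$ on $M_0$, such that the gradient of
$$R=\kappa^*-\sum_j\ell_j\log\ell_j$$
extends holomorphically to a neighbourhood of $\overline T$. Then $\Lambda^*(\lambda)$ contains all sufficiently large $t$.
\end{itemize}
\end{theorem}

Thus for $d=1$ either all large convolution powers of $\lambda$ have a dual measure or none has, and the holomorphic extension decides between the two cases.

The term subtracted in part c. is the one familiar from toric geometry (Guillemin, 1994). Suppose that, at each vertex $a_0$, all the differences $a-a_0$ are non-negative integer combinations of $d$ of them. Then the inverse function theorem, in the variables $e^{\theta_j}$ adapted to the vertex, shows that $R$ is analytic near $M$ for a suitable normalization of the $\ell_j$. For such sets, parts a. and c. differ only at the non-real points of $\partial T$.

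The proof of part a. rests on two lemmas. The first one says that a complex solution of the likelihood equations is close to the real space only if the data are.

\begin{lemma}\label{sector}
Let $\mu=u+iv\in T$ and $\theta\in\mathbb{C}^d$ satisfy $\nabla L(\theta)=\mu L(\theta)$. Then, for every real affine function $\ell$ which is positive on $M_0$,
$$\Delta|\Im\theta|\geq|\arg\ell(\mu)|=\arctan\frac{|\nabla\ell\cdot v|}{\ell(u)}.$$
In particular $\Delta|\Im\theta|\geq\arctan(|v|/\Delta)$.
\end{lemma}
\begin{proof}
We may assume $\Delta|\Im\theta|<\pi/2$. The numbers $e^{a\cdot\theta}$, $a\in A$, lie in a convex sector of opening $\Delta|\Im\theta|$. So do the non-zero numbers $L(\theta)$ and $\sum_a\ell(a)\lambda_ae^{a\cdot\theta}$, whose ratio is $\ell(\mu)$. For the last claim take $\nabla\ell=v/|v|$ and $\min_M\ell=0$.
\end{proof}

The second lemma says that a Poisson log-linear model with an intercept can be reversible only if it is saturated.

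\begin{lemma}\label{poisson}
Let $B$ be a finite spanning subset of $\R^d$ on which a linear form $\psi$ is equal to $1$, and let $\Gamma$ be the convex cone generated by $B$. Let $\chi(\theta)=\sum_{a\in B}\lambda_ae^{a\cdot\theta}$, with all $\lambda_a>0$. If $t\chi^*$ is a c.g.f. on $int(\Gamma)$ for some $t>0$, then $B$ has exactly $d$ elements.
\end{lemma}
\begin{proof}
Since $\chi(\theta+s\nabla\psi)=e^s\chi(\theta)$, we have
$$\chi^*(r\mu)=r\chi^*(\mu)+r\log r\,\psi(\mu),\qquad r>0.$$
Hence all the positive multiples of $\chi^*$ are c.g.f.'s, and $\nabla^2\chi^*$ is homogeneous of degree $-1$. Set $\mu=\nabla\chi(0)$ and $V=\nabla^2\chi(0)=\sum_a\lambda_aaa^\top$. The law with c.g.f. $\xi\mapsto t\chi^*(\mu+\xi)-t\chi^*(\mu)$ is infinitely divisible. If $\Sigma$ is its Gaussian covariance and $\nu$ its L\'evy measure, then (Sato, 1999, Theorem 25.17)
$$t\nabla^2\chi^*(\mu+\xi)=\Sigma+\int xx^\top e^{\xi\cdot x}\nu(dx),\qquad\mu+\xi\in int(\Gamma).$$
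For $\xi=r\eta$, with $\eta\in int(\Gamma)$, the left hand side tends to zero as $r\to\infty$. Thus $\Sigma=0$ and $\nu\{x:\eta\cdot x\geq0\}=0$. It follows that $a\cdot x\leq0$ for all $a\in B$ and $\nu$-almost all $x$. Taking $\xi=0$ we get
$$K_{ab}:=\lambda_b\,a^\top V^{-1}b\geq0,\qquad a,b\in B.$$
Now $\sum_bK_{ab}b=a$, and applying $\psi$ gives $\sum_bK_{ab}=1$. Since $\lambda_aK_{ab}$ is symmetric,
$$\sum_{a,b}\lambda_aK_{ab}|a-b|^2=2\sum_a\lambda_a|a|^2-2\sum_a\lambda_a\,a\cdot\sum_bK_{ab}b=0.$$
So $K$ is the identity matrix. Its rank is at most $d$, which proves the claim.
\end{proof}

\paragraph{Proof of Theorem \ref{main}, part a.}
Let $t\in\Lambda^*(\lambda)$. We first prove that $A$ is simple. Place a given vertex at the origin, normalize $\lambda_0=1$, and let $\Gamma$ be the convex cone generated by $A$. For $\mu\in\Gamma$, let $\mathcal{Q}_\mu$ be the compact set of non-negative vectors $q=(q_a)_{a\neq0}$ with $\sum q_aa=\mu$. Put $|q|=\sum q_a$ and
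$$\psi(\mu)=\max\{|q|:q\in\mathcal{Q}_\mu\}.$$
As the value of a linear program, $\psi$ is continuous and piecewise linear on $\Gamma$. Writing $p_a=q_a/n$ in \eqref{entropy} we obtain, as $n\to\infty$,
\begin{equation}\label{vertex}
n\kappa^*(\mu/n)=\min_{q\in\mathcal{Q}_\mu}\Big\{\sum_{a\neq0}q_a\Big(\log\frac{q_a}{\lambda_a}-1\Big)-|q|\log n\Big\}+O(1/n).
\end{equation}
The functions $\lfloor n/\log n\rfloor\,t\kappa^*(\mu/n)$ are c.g.f.'s on the sets $nM_0$, which increase to $int(\Gamma)$, and they converge to $-t\psi$. So $\psi$ is analytic on $int(\Gamma)$, and therefore linear.

Clearly $\psi(a)\geq1$ for every atom $a\neq0$. Hence $q\in\mathcal{Q}_\mu$ satisfies $|q|=\psi(\mu)$ if and only if it is supported by $B=\{a\in A:\psi(a)=1\}$. In particular $B$ generates $\Gamma$. By \eqref{vertex} and compactness,
$$n\kappa^*(\mu/n)+\psi(\mu)\log n\ \longrightarrow\ \min\Big\{\sum_{a\in B}q_a\Big(\log\frac{q_a}{\lambda_a}-1\Big):\ q_a\geq0,\ \sum_{a\in B}q_aa=\mu\Big\}=\chi^*(\mu),$$
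with $\chi$ as in Lemma \ref{poisson}. Thus $t\chi^*$ is a c.g.f., and $B$ has $d$ elements. The simplex spanned by $0$ and $B$ is $\Gamma\cap\{\psi\leq1\}$, which contains no other atom. So $A$ is simple.

We turn to the holomorphic extension. The Laplace transform $L^*$ which equals $e^{t\kappa^*}$ on $M_0$ is holomorphic on $T$, and it is enough to show that it has no zeros. On the connected set $T'=\{\mu\in T:L^*(\mu)\neq0\}$ define
$$G=\frac{\nabla L^*}{tL^*},\qquad\Phi(u,v)=-\frac1t\log\frac{|L^*(u+iv)|}{L^*(u)}\geq0.$$
Then $\nabla_v\Phi=\Im G$, and $v=0$ is a non-degenerate minimum of $\Phi(u,\cdot)$. The identity $\nabla L(G(\mu))=\mu L(G(\mu))$ extends from $M_0$ to $T'$, so Lemma \ref{sector} applies to $\theta=G(\mu)$. Consider the flow
\begin{equation}\label{flow}
\dot u=0,\qquad\dot v=-\frac{\nabla_v\Phi}{\sqrt{1+|\nabla_v\Phi|^2}}.
\end{equation}
Its speed is bounded and $|L^*|$ does not decrease along it, so it is defined in $T'$ for all positive times. By Lemma \ref{sector}, $\Phi$ decreases at a rate bounded away from zero as long as $|v|$ is bounded away from zero. Since $\Phi\geq0$, on every trajectory $\liminf|v|=0$, and hence $\Phi\to0$.

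Take a closed curve in $T'$. Choose $\epsilon,\eta>0$ such that, whenever $u$ is the real part of a point of the curve, $\Re L^*>0$ for $|v|\leq\epsilon$ and $\Phi\geq\eta$ for $|v|=\epsilon$. Every trajectory issuing from the curve enters the open set $\{|v|<\epsilon,\ \Phi<\eta\}$ and stays there. By compactness the flow carries the whole curve into this set in a finite time. So the winding number of $L^*$ along the curve is zero.

If $L^*$ vanished at a point $\mu$, a small circle around $\mu$ in the complex line through $\mu$ and $\Re\mu$ would give a positive winding number. Therefore $T'=T$, and $G$ is the required extension.\qed

\section{Construction of the dual measure}\label{sec:suff}

In this section we assume the hypotheses of part b. or of part c. of Theorem \ref{main}. In both cases $\kappa^*$ and $G=\nabla\kappa^*$ extend holomorphically to $T$, and Lemma \ref{sector} applies to $\theta=G(\mu)$. We set
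$$\Phi(u,v)=\kappa^*(u)-\Re\kappa^*(u+iv),\qquad\omega(x)=\min\{x^2,|x|\}.$$
Three lemmas are needed. The first one shows that $e^{t\kappa^*}$ decays along the imaginary directions; note that even the inequality $\Phi\geq0$ is not known in advance.

\begin{lemma}\label{decay}
For every non-constant real affine function $\ell$ which is positive on $M_0$, there is $c>0$ such that
$$\Phi(u,v)\geq c\min\Big\{\frac{|\nabla\ell\cdot v|^2}{\ell(u)},\ |\nabla\ell\cdot v|\Big\},\qquad u+iv\in T.$$
Moreover $\Phi(u,v)\geq c\,\omega(|v|)$ on $T$.
\end{lemma}
\begin{proof}
Fix $u$. The flow \eqref{flow} is now defined on $\R^d$ for all times, and $v=0$ is asymptotically stable. Let $U$ be its basin of attraction, which is open and invariant. For $v\in U$ the value $\Phi(u,v)$ is the integral of $|\nabla_v\Phi|=|\Im G|$ with respect to arc length along the trajectory from $v$ to $0$. By Lemma \ref{sector},
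\begin{equation}\label{basin}
\Phi(u,v)\geq\frac1{\Delta|\nabla\ell|}\int_0^{|\nabla\ell\cdot v|}\arctan\frac r{\ell(u)}\,dr,\qquad v\in U.
\end{equation}
In particular $\Phi\geq0$ on $\partial U$. The set $\partial U$ is invariant and at a positive distance from the origin. By Lemma \ref{sector} again, $\Phi$ would tend to $-\infty$ along any trajectory in it. So $\partial U$ is empty and $U=\R^d$. The first claim follows from \eqref{basin}, and the second one by using $d$ functions $\ell$ with independent gradients.
\end{proof}

The second lemma deals with the model singularity $\mu\log\mu$. For $s>0$ and $w\in\R$, write $\zeta=s+iw$ and
$$E_s(w)=\exp\{\zeta\log(\zeta/s)-\zeta+s\},\qquad Z(s)=\int_\R E_s(w)\,dw,\qquad\sigma=\sqrt{1+s}.$$
By differentiation in $w$,
\begin{equation}\label{modulus}
-\log|E_s(w)|=\int_0^{|w|}\arctan(r/s)\,dr\geq c\,\omega(w/\sigma).
\end{equation}
The Landau density $\varphi$ is the stable density of index $1$ with $\int e^{-\zeta y}\varphi(y)dy=\zeta^\zeta$ for $\Re\zeta>0$. It is continuous and positive on $\R$, and $y^2\varphi(y)\to1$ as $y\to+\infty$ (Zolotarev, 1986, Chapter 2). Laplace inversion gives
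\begin{equation}\label{landau}
Z(s)=2\pi e^s\varphi(-\log s-1)>0.
\end{equation}
As $s\to0$ the integral $Z(s)$ tends to zero by cancellation. The point of the lemma is that the same cancellation takes place in the presence of a smooth factor.

\begin{lemma}\label{cancel}
There is an absolute constant $C$ such that, for all $s>0$ and $g\in C^2(\R)$ for which the right hand side is finite,
$$\Big|\int g(w)\frac{E_s(w)}{Z(s)}\,dw\Big|\leq C\int\big(|g|+|g'|+|g''|\big)\,|E_s|\,\Big(1+\frac{|w|}\sigma\Big)\frac{dw}\sigma.$$
\end{lemma}
\begin{proof}
Call $N$ the integral on the right. By \eqref{modulus} and dominated convergence, $Z(s)/\sigma\to\sqrt{2\pi}$ as $s\to\infty$. So $Z(s)\geq c\sigma$ for $s\geq1/e$, and in this range the claim is obvious.

Let $x=-\log s>1$. By \eqref{landau}, $Z(s)\geq cx^{-2}$. Write $E_s(w)=e^{ixw}h(w)$, so that $|h|=|E_s|$ and $h'=ih\log\zeta$. Two integrations by parts give
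$$-x^2\int gE_s\,dw=\int e^{ixw}\Big(g''+2ig'\log\zeta-g\log^2\zeta-\frac g\zeta\Big)h\,dw,$$
and we have to bound the last integral by $CN$.

For $|w|\geq1$ we have $|\log\zeta|^2\leq C|w|$ and $|\zeta|\geq1$, which takes care of this range. On $[-1,1]$ we have $c\leq|h|\leq1$, hence $\sup(|g|+|g'|)\leq CN$; also $|\log\zeta|\leq C+|\log|w||$. This takes care of the first three terms. It also gives
$$|(gh)(w)-(gh)(0)|\leq CN|w|(1+|\log|w||),$$
so in the fourth term $gh$ can be replaced by its value at $0$. Finally
$$\int_{-1}^1\frac{e^{ixw}}{s+iw}\,dw=\int_{-1}^1\Big(\frac{s\cos xw}{s^2+w^2}+\frac{\sin xw}w-\frac{s^2\sin xw}{w(s^2+w^2)}\Big)dw.$$
The three summands have integrals bounded by $\pi$, by an absolute constant and by $\pi sx\leq\pi$, respectively.
\end{proof}

The third lemma controls what is left of $\kappa^*$ once the model singularities are removed. Fix $u_\infty\in M$, lying on exactly $k\geq0$ facets. In case c. we choose affine coordinates in which the corresponding functions $\ell_j$ are $\mu_1,\ldots,\mu_k$; this is possible since $M$ is simple. In case b., if $k=1$, we choose the coordinate in which $u_\infty=0$ and the nearest atom is $1$. Let
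$$S(\mu)=\kappa^*(\mu)-\sum_{j\leq k}\mu_j\log\mu_j.$$

\begin{lemma}\label{remainder}
The following estimates hold uniformly for $u\in M_0$ close to $u_\infty$ and $v\in\R^d$. In case c., $S$ is holomorphic near $u_\infty$, and each of its derivatives of positive order at $u+iv$ is bounded by a polynomial in $|v|$. In case b., with $k=1$, there are $\delta\in(0,1)$ and finitely many real numbers $v_r\neq0$ such that
\begin{equation}\label{second}
|S''(u+iv)|\leq C\Big(1+|u+iv|^{\delta-1}+\sum_r|v-v_r|^{\delta-1}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Consider case c. It is enough to bound the derivatives of $R$ of order at least two on $\overline T$, and for this we may use the original coordinates. The mean $\mu$ is a rational function of $z=(e^{\theta_1},\ldots,e^{\theta_d})$ with non-vanishing Jacobian for real $\theta$, so $z$ is an algebraic function of $\mu$. Hence each such derivative $f$ satisfies an irreducible polynomial equation $W(\mu,f(\mu))=0$.

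Remove from $T$ the zeros of the leading coefficient and of the discriminant of $W$. Over the remaining connected set, $\{W=0\}$ is a covering, and the graph of $f$ is one of its connected components. So this graph is semialgebraic, and so is its closure, the graph of $f$ over $\overline T$. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth (Bochnak, Coste and Roy, 1998, Proposition 2.6.2), which proves the claim.

Consider case b., where $M=[0,\Delta]$. The meromorphic function $F=L'/L$ satisfies $F(G(\mu))=\mu$ on $T$. On a left half-plane
$$\log F(\theta)=\theta+\log(\lambda_1/\lambda_0)+r(\theta),\qquad|r(\theta)|+|r'(\theta)|\leq Ce^{\delta\Re\theta},$$
for some $\delta\in(0,1)$. By the contraction mapping theorem, $\log F$ has a holomorphic inverse on a left half-plane. Evaluated at $\log\mu$, this inverse agrees with $G(\mu)$ for small $\mu>0$. So, for some $\epsilon>0$,
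\begin{equation}\label{endpoint}
G(\mu)=\log\mu+O(1),\qquad G'(\mu)=\frac1\mu+O(|\mu|^{\delta-1}),\qquad\mu\in T,\ |\mu|\leq2\epsilon.
\end{equation}
This gives \eqref{second} near the origin.

Next we show that $\Im G$ is bounded. By \eqref{endpoint} and its analogue at $\Delta$, we have $|\Im G|\leq\tau_0$ on $T\cap\{|v|\leq\Delta\}$ for some $\tau_0$. By Dirichlet's approximation theorem there is $\tau>\tau_0$ with $|\arg e^{ia\tau}|<\pi/8$ for all $a\in A$. If $\Im G(\mu)=\pm\tau$, then $|\arg\mu|<\pi/4$, as in the proof of Lemma \ref{sector}. Then $|v|<\Delta$, a contradiction. Since $T$ is connected, $|\Im G|<\tau$ on $T$.

As $\Re\theta\to\pm\infty$, $F(\theta)$ tends uniformly to an endpoint of $M$. Hence $G$ maps $T\cap\{|v|\geq\epsilon\}$ into a compact set. In this set $F$ has finitely many critical points $\theta_r$. Near $\theta_r$ we have $|F'(\theta)|\geq c|F(\theta)-F(\theta_r)|^{1-1/m_r}$, where $m_r$ is the local degree, and away from these points $|F'|\geq c$. Since $G'=1/F'(G)$, we obtain \eqref{second} after decreasing $\delta$, the $v_r$ being the non-zero numbers among the $\Im F(\theta_r)$.
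\end{proof}

\paragraph{Proof of Theorem \ref{main}, parts b. and c.}
For $t>0$ and $\theta\in\R^d$ define
$$f_t(\theta)=\Big(\frac t{2\pi}\Big)^d\int_{\R^d}\exp\{t\kappa^*(u+iv)-t\theta\cdot(u+iv)\}\,dv.$$
By Lemma \ref{decay} the integral converges. It is real by symmetry, and it does not depend on $u\in M_0$ by Cauchy's theorem. If $f_t\geq0$, Fourier inversion gives $\int e^{tu\cdot\theta}f_t(\theta)d\theta=e^{t\kappa^*(u)}$ on $M_0$, so $t\in\Lambda^*(\lambda)$. We prove that $f_t>0$ everywhere when $t$ is large.

Suppose instead that $f_{t_n}(\theta_n)\leq0$, with $t_n\to\infty$. We compute the integral at the saddlepoint $u_n=\nabla\kappa(\theta_n)$, which we may assume to converge to some $u_\infty\in M$. We use the coordinates and the function $S$ attached to $u_\infty$, and we omit the index $n$. Put
$$S_u(\mu)=S(\mu)-S(u)-\nabla S(u)\cdot(\mu-u).$$
For $j\leq k$ let $w_j=tv_j$, $s_j=tu_j$ and $\xi_j=w_j/\sqrt{1+s_j}$. For $j>k$ let $w_j=\xi_j=\sqrt t\,v_j$. Since $\theta=\nabla\kappa^*(u)$, the number $f_t(\theta)$ is a positive multiple of
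$$X=\int g(w)\prod_{j\leq k}\frac{E_{s_j}(w_j)}{Z(s_j)}\,dw,\qquad\mbox{where}\quad g(w)=e^{tS_u(u+iv)}.$$

Let $H$ be the block of $\nabla^2S(u_\infty)$ with indices larger than $k$. It is the limit of the same block of $\nabla^2\kappa^*(u)$, which is the inverse of a bounded covariance matrix. So $H$ is positive definite. Set $\hat w=(w_{k+1},\ldots,w_d)$ and $g_0(w)=\exp(-\hat w^\top H\hat w/2)$. If $g$ is replaced by $g_0$, then $X$ becomes a constant $X_0>0$ (when $k=d$ we have $g_0=1$ and $X_0=1$). We reach a contradiction by showing that $X\to X_0$.

Applying Lemma \ref{cancel} successively in $w_1,\ldots,w_k$ we get
\begin{equation}\label{error}
|X-X_0|\leq C\sum_{\alpha\in\{0,1,2\}^k}\int|\partial_w^\alpha(g-g_0)|\prod_{j\leq k}|E_{s_j}(w_j)|\,(1+|\xi|)^k\,d\xi.
\end{equation}
The bounds below justify the differentiations under the integral sign. By Lemma \ref{decay}, with $\ell(\mu)=\mu_j$ for $j\leq k$, we have $t\Phi\geq c\,\omega(\xi_j)$ for every $j=1,\ldots,d$. Together with \eqref{modulus} this gives
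\begin{equation}\label{domination}
|g|\prod_{j\leq k}|E_{s_j}|=e^{-t\Phi}\leq e^{-c\,\omega(|\xi|)},\qquad g_0\prod_{j\leq k}|E_{s_j}|\leq e^{-c\,\omega(|\xi|)}.
\end{equation}
Moreover $|v|\leq C|\xi|$. For fixed $\xi$ we have $v\to0$, and
\begin{equation}\label{small}
\sqrt t\,v_j=\sqrt{1/t+u_j}\ \xi_j\to0,\qquad j\leq k.
\end{equation}

Suppose first that we are in case c., or that $k=0$. By Taylor's formula and \eqref{small}, $g\to g_0$ for fixed $\xi$. For $\alpha\neq0$ we have $\partial^\alpha_wg_0=0$, while $\partial_w^\alpha g/g$ is a fixed polynomial, without constant term, in the quantities
$$t^{1-|\beta|}\,\partial^\beta S_u(u+iv),\qquad|\beta|\geq1.$$
These tend to zero for fixed $\xi$, and by Lemma \ref{remainder} they are bounded by a polynomial in $|\xi|$. By \eqref{domination} and dominated convergence, the right hand side of \eqref{error} tends to zero.

There remains case b. with $k=1$. Here
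$$g'=iS_u'\,g,\qquad g''=-\big((S_u')^2+S''/t\big)g.$$
Integrating \eqref{second} gives $|S_u'(u+iv)|\leq C(|v|^\delta+|v|)$ for all $v$, and
$$|S_u(u+iv)|\leq C\min\{u^{\delta-1}v^2,\ |v|^{1+\delta}\}$$
for small $v$. For fixed $\xi$, use the first term of the minimum if $tu\geq1$, and the second one otherwise. We find $tS_u=O(u^\delta+t^{-\delta})$, so $g\to1$. Dominated convergence now disposes of all the terms in \eqref{error} except the one containing $S''$. With $\sigma=\sqrt{1+tu}$ and $\xi=tv/\sigma$, this term is at most
$$\frac C\sigma\int|S''(u+iv)|\,e^{-c\,\omega(\xi)}(1+|\xi|)\,dv.$$
Since $t/\sigma\to\infty$, the integrand tends to zero for almost every $v$. By \eqref{second} it is dominated by $C(1+|v|^{\delta-1}+\sum_r|v-v_r|^{\delta-1})e^{-c|v|}$. So this term also tends to zero, and the proof is complete.\qed

\section{Log-linear models and the Hardy-Weinberg threshold}\label{sec:models}

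When the sufficient statistics are indicators, the two necessary conditions of Theorem \ref{main} lead to a complete classification. We use the theorem of Kaibel and Wolff (2000): a simple polytope whose vertices have coordinates $0$ or $1$ is a Cartesian product of simplices.

\begin{theorem}\label{binary}
Suppose that $A$ is affinely equivalent to a subset of $\{0,1\}^N$ for some $N$. Then the following statements are equivalent.
\begin{itemize}
\item[a.] The measure $\lambda$ is reversible.
\item[b.] $\Lambda^*(\lambda)=(0,\infty)$; in particular $\lambda$ has a dual measure.
\item[c.] In suitable affine coordinates $\lambda$ is a product of measures, each supported by the vertices of a simplex.
\end{itemize}
\end{theorem}
\begin{proof}
Under c., $\kappa^*$ is the sum of an affine function and of terms $\ell\log\ell$, with $\ell$ affine and positive on $M_0$. Every positive multiple of $\ell\log\ell$ is a c.g.f., since the Landau law is infinitely divisible. This is Letac's construction for the multinomial family, and it gives b. Clearly b. implies a.

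Assume a. Keeping $d$ of the $N$ coordinates, we may suppose that $A\subset\{0,1\}^d$, so that every atom is a vertex. By Theorem \ref{main} and the theorem of Kaibel and Wolff, $A=A_1\times\cdots\times A_r$, where each $A_i$ is the vertex set of a simplex. It remains to show that $\log\lambda_a$ is additive over the factors, that is, that its mixed second differences vanish. Each such difference involves the four vertices of a square face. By \eqref{faces} it is enough to prove that a reversible measure on $\{0,1\}^2$ has odds ratio $\varrho=\lambda_{00}\lambda_{11}/(\lambda_{01}\lambda_{10})$ equal to $1$.

If $\varrho\neq1$, after a reflection we have $\varrho<1$. The fitted probability of the point $a=(1,1)$ is
$$p(\mu)=\lambda_{11}\exp\{\kappa^*(\mu)+\nabla\kappa^*(\mu)\cdot(a-\mu)\},$$
which is holomorphic on $T$ by Theorem \ref{main}. It solves the quadratic equation
$$p\,(1-\mu_1-\mu_2+p)=\varrho\,(\mu_1-p)(\mu_2-p),$$
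whose discriminant is therefore the square of a holomorphic function. On the line $\mu_1=\mu_2=(1+m)/2$, $|\Re m|<1$, the discriminant equals $\varrho+(1-\varrho)m^2$. This has simple zeros on the imaginary axis, a contradiction.
\end{proof}

Recall that a hierarchical log-linear model for a contingency table is specified by its \emph{generators}, the maximal sets of interacting variables (see e.g. Lauritzen, 1996). Its sufficient statistics are the indicators of the cells of the corresponding marginal tables. We assume that each variable has at least two levels and belongs to some generator.

\begin{corollary}\label{hierarchical}
A hierarchical log-linear model is reversible, or equivalently has a dual measure, if and only if its generators are pairwise disjoint.
\end{corollary}
\begin{proof}
If the generators are disjoint, condition c. of Theorem \ref{binary} holds. Suppose that they are not, and join two variables when they lie in a common generator. If some connected component of this graph is not complete, there are three variables $x,y,z$ on which the model induces the generators $\{x,y\}$ and $\{y,z\}$. Otherwise some complete component is contained in no generator. A minimal subset of it with the same property has $m\geq3$ variables, and the induced generators are its subsets of size $m-1$.

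Restrict the selected variables to two levels, and fix the levels of the others. This defines a face of $M$, which is the convex support of the induced binary model. In the first case the face has $8$ vertices and dimension $5$, whereas a product of simplices with $8$ vertices has dimension $3$, $4$ or $7$. In the second case it has $2^m$ vertices and dimension $2^m-2$, whereas the square is the only product of simplices whose number of vertices exceeds the dimension by two. So $M$ is not a product of simplices.
\end{proof}

Neither of the two conditions in part a. of Theorem \ref{main} implies the other. A square with $\varrho\neq1$ is simple, but its MLE does not extend to $T$. For the model with generators $\{x,y\}$ and $\{y,z\}$ the MLE is a linear combination of logarithms of marginal frequencies, so it extends to $T$, but the polytope is not simple.

Beyond indicator statistics there are many more reversible families, as the following example shows.

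\begin{example}\rm
Consider a locus with alleles $0,1,\ldots,d$, and fix $\epsilon>-1$. Let the probability of the genotype $ij$ be proportional to $2z_iz_j$ for $i\neq j$, and to $(1+\epsilon)z_i^2$ for $i=j$. The normalizing constant is
$$\Big(\sum_iz_i\Big)^2+\epsilon\sum_iz_i^2.$$
This is an exponential family with natural parameters $\theta_i=\log(z_i/z_0)$, $i=1,\ldots,d$, and the allele counts as sufficient statistics. Its convex support is the simplex $\{\mu_0,\ldots,\mu_d\geq0\}$, where $\mu_0=2-\mu_1-\cdots-\mu_d$. The value $\epsilon=0$ gives the Hardy-Weinberg family. For $d=1$ the other values give the lines parallel to it in the natural parameter space of the first example of Macci and Piccioni (2021). We claim that \emph{the family is reversible if and only if $\epsilon\geq0$}. The case $\epsilon=0$ is multinomial.

Let $\epsilon<0$. By \eqref{faces} we may take $d=1$. With $m=\mu_1-1$ and $b=2/(1+\epsilon)$, the likelihood equation for $z=e^\theta$ is
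\begin{equation}\label{trinomial}
(1-m)z^2-bmz-(1+m)=0.
\end{equation}
Since $b>2$, its discriminant $4+(b^2-4)m^2$ has simple zeros on the imaginary axis. So the MLE does not extend to $T$, and the family is not reversible.

Let $\epsilon>0$. We solve the likelihood equations by a fixed point argument in a half-plane, of the kind used for subordination functions by Belinschi and Bercovici (2007). For $\mu\in\overline T$ and $\Re Y>0$ define, with principal square roots,
$$\Psi_\mu(Y)=\Big(\frac1{d+1+2\epsilon}\sum_{i=0}^d\sqrt{Y+4\epsilon\mu_i}\Big)^2.$$
The roots have arguments in $(-\pi/4,\pi/4)$, so their pairwise products have positive real parts. Hence
$$\Re\Psi_\mu(Y)\geq\frac{8\epsilon}{(d+1+2\epsilon)^2}=:2\delta,\qquad|\Psi_\mu(Y)|\leq\Big(\frac{d+1}{d+1+2\epsilon}\Big)^2\big(|Y|+4\epsilon\max_i|\mu_i|\big).$$
For all large $r$, therefore, $\Psi_\mu$ maps the closure of the convex domain $\Omega=\{\Re Y>\delta,\ |Y|<r\}$ into $\Omega$. The same is true for all complex points close to $\mu$. By the argument principle, $Y-\Psi_\mu(Y)$ has exactly one zero in $\Omega$, and this zero is simple. It defines a function $Y(\mu)$ which is holomorphic on a neighbourhood of $\overline T$, and by uniqueness it is real on $M_0$. Put
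$$y=\sqrt Y,\qquad z_i=\frac{\sqrt{Y+4\epsilon\mu_i}-y}{2\epsilon}=\frac{2\mu_i}{\sqrt{Y+4\epsilon\mu_i}+y}.$$
Then $\sum_iz_i=y$ and $yz_i+\epsilon z_i^2=\mu_i$. Summing over $i$ shows that the normalizing constant is $2$, so these are the likelihood equations. Consequently the function $R=\kappa^*-\sum_{i=0}^d\mu_i\log\mu_i$ satisfies
$$\frac{\partial R}{\partial\mu_i}=\log\big(\sqrt{Y+4\epsilon\mu_0}+y\big)-\log\big(\sqrt{Y+4\epsilon\mu_i}+y\big),$$
which is holomorphic near $\overline T$. Part c. of Theorem \ref{main} proves the claim. In particular all large convolution powers of the generating measure have a dual.

For two alleles no convolution is needed. When $0<b\leq2$, solving \eqref{trinomial} and differentiating gives
$$(\kappa^*)''(1+m)=\frac1{1-m^2}\Big(1+\frac b{\sqrt{4-(4-b^2)m^2}}\Big).$$
This is the Laplace transform of a positive measure on $(-1,1)$, because so are the functions $(1\pm\beta m)^{-\gamma}$ for $0\leq\beta\leq1$ and $\gamma>0$. By the L\'evy-Khintchine formula, as in Proposition 3 of Letac (2022), the measure $\lambda$ itself has an infinitely divisible dual.
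\end{example}

\end{document}
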